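\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\bP}{\mathbf P}
\newcommand{\bp}{\mathbf p}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}

\title{Reachable states of coupled degenerate/singular parabolic systems with few boundary controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the reachable space of $n$ coupled one-dimensional degenerate/singular parabolic equations driven by $m\le n$ square integrable controls at the regular endpoint. The equations share their diffusion and Hardy potential, and the coupling is constant and satisfies the Kalman condition. Apart from finitely many linear conditions, a state is reachable if and only if $m$ series built from its Fourier--Bessel coefficients belong to Bergman-type spaces on squares dilated by integers $\ell_1,\dots,\ell_m$ of sum $n$. These integers are the Kalman indices for generic systems, but not for all. If the coupling matrix has simple eigenvalues, they are given by a matroid rank formula. For approximately controllable systems with one control, we also identify the reachable space when the degeneracies differ and the coupling is a bounded function of space.
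\end{abstract}

\section{Introduction}

We are interested in the final states of the controlled system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-(x^\alpha y_x)_x-\dfrac{\mu}{x^{2-\alpha}}\,y=Ay, & (t,x)\in(0,T)\times(0,1),\\[4pt]
y(t,1)=Bv(t), & t\in(0,T),\\
y(0,x)=0, & x\in(0,1).
\end{array}\right.
\end{equation}
Here $0\le\alpha<2$, $\mu\le\mu(\alpha)=(1-\alpha)^2/4$, $A\in\C^{n\times n}$, $B\in\C^{n\times m}$ and $v\in L^2(0,T)^m$. At $x=0$ we impose the Friedrichs condition, which is the Dirichlet condition of \cite{AHSS} when $\alpha<1$. Functions are complex valued; for real data one takes real parts. We assume
\begin{equation}\label{kalman}
\rank B=m,\qquad \rank[B|AB|\cdots|A^{n-1}B]=n.
\end{equation}
No generality is lost, since one can discard redundant controls and restrict $A$ to the range of the Kalman matrix.

We start from the work of Allal, Hajjaj, Salhi and Sbai \cite{AHSS}, which concerns $n=2$, $m=1$ and $\alpha<1$. They obtain approximate and null controllability when the difference of the eigenvalues of $A$ is not a difference of two distinct eigenvalues of the scalar operator. This obstruction was found for heat equations in \cite{FGT}. See \cite{ABGT11,HMT} for larger systems, and \cite{ABGT14} for the minimal times caused by unequal diffusions. These results say that the following space is dense, or that it contains the free trajectories. They do not say what it is.

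\begin{definition}
The \emph{reachable space} $\cR_T$ is the set of all final states $y(T,\cdot)$, as $v$ ranges over $L^2(0,T)^m$. The system is \emph{approximately controllable} if $\cR_T$ is dense in the state space $X$ of Section~\ref{prel}.
\end{definition}

For one heat equation the question goes back to Fattorini and Russell \cite{FR}. After \cite{MRR,DE,HKT,Or,KNT}, Hartmann and Orsoni \cite{HO} proved that the states reached on $(-R,R)$ with two Dirichlet controls form the Bergman space of the square
\[
\Omega_R=\{\rho\in\C:\ |\Re\rho|+|\Im\rho|<R\}.
\]
Perturbations, higher dimensions and the cost of reaching a state are studied in \cite{ELT,ETS,Gl}. For cascades with a distributed control, \cite{LPT} gives almost sharp inclusions for the related space of null controllable data. We know of no exact description of $\cR_T$ for \eqref{sys} with $m<n$, even when $\alpha=\mu=0$.

Our purpose is to give one. Put
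\[
L=\frac2{2-\alpha},\qquad \nu=L\sqrt{\mu(\alpha)-\mu},\qquad
\tau(s)=\frac{K_\nu(L\sqrt s)}{I_\nu(L\sqrt s)},
\]
where $I_\nu,K_\nu$ are the modified Bessel functions. For a controllable pair $(M,B)$, let $d_0=0$ and $d_j=\rank[B|\cdots|M^{j-1}B]$. Its $i$-th \emph{Kalman index} is the number of $j\ge1$ with $d_j-d_{j-1}\ge i$.

\begin{definition}
The \emph{effective indices} $\ell_1\ge\dots\ge\ell_m$ of \eqref{sys} are the Kalman indices of $(\tau(s-A),B)$ for large $s>0$.
\end{definition}

By Lemma~\ref{pencil} they are well defined and have sum $n$. We prove the following.

\begin{enumerate}
\item The closure of $\cR_T$ has finite codimension. A state in this closure is reachable if and only if $m$ series, built from its Fourier--Bessel coefficients, extend to elements of Bergman-type spaces on $\Omega_{\ell_1L},\dots,\Omega_{\ell_mL}$ (Theorem~\ref{main}). When the effective indices equal the Kalman indices of $(A,B)$, which is the generic case, these are weighted Bergman spaces with explicit weights. Otherwise they are sums of weighted Bergman spaces of half-planes, with weights given by an algebraic construction.

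\item The two sets of indices can be far apart. If $A$ has simple eigenvalues and $B=[e|Ae]$, the Kalman indices are $(n-1,1)$ and the effective ones are $(\lceil n/2\rceil,\lfloor n/2\rfloor)$; see Proposition~\ref{indices}. The number $\ell_1L$ is the critical exponential decay rate of the coefficients that guarantees reachability (Corollary~\ref{threshold}).

\item Let the $i$-th equation have its own parameters $(\alpha_i,\mu_i)$, and let $A$ be a bounded function of $x$. Then $\cR_T$ is the image, under an explicit operator, of $m$ copies of the even part of a weighted Bergman space on $\Omega_R$, where $R=\sum_i2/(2-\alpha_i)$. This operator is injective if $m=1$ and the system is approximately controllable (Theorem~\ref{fold}).
\end{enumerate}

The series in the first statement unfold the $n$ components into $m$ functions on longer intervals. Example~\ref{cascade} shows this in closed form for two heat equations.

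The proofs use the flatness approach \cite{LMR,MRR,Me} and the canonical form of Luenberger and Brunovsk\'y \cite{Lu,Br}. The main new step is to apply this form over a field of functions of the Laplace variable, which Bessel's equation makes possible. We also need the following known theorem. For an open set $U\subset\C$ and $a\ge0$, let $\cB_a(U)$ be the space of holomorphic functions $h$ with $\int_U|h|^2\dist(\cdot,\partial U)^{2a}<\infty$.

\begin{theorem}[see \cite{DGM}]\label{PW}
The map $\phi\mapsto\int_0^\infty e^{r\rho}\phi(r)\,dr$ is an isomorphism from $L^2((0,\infty),r^{-2a-1}dr)$ onto $\cB_a(\{\Re\rho<0\})$.
\end{theorem}

Section~\ref{prel} sets up the system and the function spaces. Section~\ref{spec} computes the effective indices and constructs the normal form. Section~\ref{param} parametrizes the reachable states, and Section~\ref{char} proves the characterization.

\section{Preliminary results}\label{prel}

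\subsection{Functional framework}

Let $P$ be the Friedrichs extension in $L^2(0,1)$ of $-\partial_xx^\alpha\partial_x-\mu x^{\alpha-2}$, and set
\[
q=\frac{1-\alpha}2+\sqrt{\mu(\alpha)-\mu},\qquad \beta=\nu+\frac12.
\]
The substitution $y=x^qu(x^{1/L})$ turns $P$ into $-L^{-2}(\partial_r^2+\frac{2\nu+1}r\partial_r)$. Its eigenvalues are therefore $\lambda_k=(j_{\nu,k}/L)^2$, where the $j_{\nu,k}$ are the positive zeros of $J_\nu$. The normalized eigenfunctions $\Phi_k$ are multiples of $x^{(1-\alpha)/2}J_\nu(j_{\nu,k}x^{1/L})$; compare \cite{BHV,AHSS}. With a suitable choice of signs,
\begin{equation}\label{trace}
\lambda_k\langle x^q,\Phi_k\rangle=-\Phi_k'(1)=\sqrt{(2-\alpha)\lambda_k}.
\end{equation}

\subsection{Well-posedness}

Here and in Theorem~\ref{fold}, the $i$-th equation may have its own parameters $0\le\alpha_i<2$ and $\mu_i\le\mu(\alpha_i)$, and $A\in L^\infty(0,1)^{n\times n}$. Quantities attached to that equation carry the index $i$. Put
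\[
H=L^2(0,1)^n,\quad \bP=\diag(P_i),\quad X=D(\bP^{1/2})',\quad \bp=\diag(x^{q_i})B.
\]
Since $x^{q_i}$ solves the homogeneous scalar equation and equals $1$ at $x=1$, the system reads
\begin{equation}\label{gen}
y'+(\bP-A)y=\bP\bp\,v\quad\text{in }D(\bP)',\qquad y(0)=0.
\end{equation}
Lions' theorem in the triple $H\subset X\subset D(\bP)'$ gives a unique solution in $L^2(0,T;H)\cap C([0,T];X)$, which is the solution by transposition. The map $\mathcal I_Tv=y(T)$ is bounded from $L^2(0,T)^m$ to $X$.

For \eqref{sys}, we use the \emph{coordinates}
\[
\xi_k=\frac{\langle y,\Phi_k\rangle}{\sqrt{(2-\alpha)\lambda_k}}\in\C^n,
\]
which identify $X$ with the square summable sequences. By \eqref{trace},
\begin{equation}\label{modes}
\xi_k'=(A-\lambda_k)\xi_k+Bv.
\end{equation}

\subsection{Holomorphic functions on a square}

The square $\Omega_R$ is the intersection of the four half-planes $\Pi_\epsilon=\{\Re(\epsilon\rho)<R/\sqrt2\}$, where $\epsilon^4=-1$. For $a,b\ge0$ we define, by restriction to $\Omega_R$,
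\[
\cB_{a,b}(\Omega_R)=\sum_{\Re\epsilon>0}\cB_a(\Pi_\epsilon)+\sum_{\Re\epsilon<0}\cB_b(\Pi_\epsilon).
\]
This is a Hilbert space for the quotient norm. The second part of the next lemma is a weighted form of the separation of singularities in \cite{HO}.

\begin{lemma}\label{sep}
\begin{enumerate}
\item For $R'>R$, the bounded holomorphic functions on $\Omega_{R'}$ embed compactly in $\cB_{a,b}(\Omega_R)$. Polynomials are dense in $\cB_{a,b}(\Omega_R)$.
\item $\cB_{a,a}(\Omega_R)=\cB_a(\Omega_R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $M>\max(a,b)+1$.

1. Let $\tilde h$ be the $M$-th primitive of $h$ vanishing to order $M$ at $0$. On the boundary of an intermediate square, write
\[
h(\rho)=\frac{M!}{2\pi\ii}\oint\frac{\tilde h(w)\,dw}{(w-\rho)^{M+1}}.
\]
Each side contributes an element of the space on the corresponding half-plane, with norm at most $C\sup|h|$. Compactness follows from Montel's theorem. Truncating $\phi$ in Theorem~\ref{PW} shows that entire functions are dense, hence so are polynomials.

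2. The inclusion $\subset$ is clear. For $h\in\cB_a(\Omega_R)$ we have
\[
h(\rho)=\frac M{\pi\ii}\int_0^1(1-t^2)^{M-1}\oint_{\partial\Omega_R}\frac{w^Mh(tw)}{(w-t\rho)^{M+1}}\,dw\;t\,dt.
\]
Indeed, the inner integral is $\frac{2\pi\ii}{M!}\partial_\rho^M[\rho^Mh(t^2\rho)]$, and
\[
\frac{\rho^M}{(M-1)!}\int_0^1(1-t^2)^{M-1}h(t^2\rho)\,2t\,dt
\]
is an $M$-th primitive of $h$. The part $t\le1/2$ is holomorphic in $\Omega_{2R}$ and is covered by part 1.

For $t>1/2$, consider one side of the square and put $z=w/t$. This point lies outside the corresponding half-plane, at a distance comparable to $1-t$, hence to $\dist(tw,\partial\Omega_R)$. After a rigid motion, the half-plane is $\{\Re\rho<0\}$ and the contribution of the side is an area integral $\int_{\Re z>0}g(z)(z-\rho)^{-M-1}$. The function $g$ has bounded support, and
\[
\int|g(z)|^2(\Re z)^{2a+2-2M}\le C\|h\|^2_{\cB_a(\Omega_R)}.
\]
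The contribution equals $\int_0^\infty e^{r\rho}\phi(r)\,dr$ with $\phi(r)=\frac{r^M}{M!}\int_0^\infty e^{-rx}\hat g(x,r)\,dx$, where $x=\Re z$ and the hat is the Fourier transform in $\Im z$. By the Cauchy--Schwarz inequality,
\[
|\phi(r)|^2\le Cr^{2a+1}\int_0^\infty|\hat g(x,r)|^2x^{2a+2-2M}\,dx.
\]
Plancherel's theorem and Theorem~\ref{PW} finish the proof.
\end{proof}

From now on, $\omega=\sqrt s$ with $\Re\omega\ge0$. To $v\in L^2(0,T)$ we associate
\[
V(s)=\int_0^Te^{s(T-t)}v(t)\,dt,\qquad
S_{a,R}v(\rho)=\frac1{2\pi\ii}\int_{\Re s=s_0}\omega^ae^{(\rho-R)\omega}V(s)\,ds.
\]
The function $V$ is entire and bounded on every left half-plane. The second integral converges for $\rho\in\Omega_R$ and does not depend on $s_0\ge0$.

\begin{lemma}\label{onto}
\begin{enumerate}
\item The map $(v,w)\mapsto S_{a,R}v(\rho)+S_{b,R}w(-\rho)$ is bounded from $L^2(0,T)^2$ onto $\cB_{a,b}(\Omega_R)$. If $a=b$, the pairs $(v,v)$ give all the even functions of $\cB_a(\Omega_R)$.
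\item Let $G$ be an $m\times m$ matrix function such that $G$ and $G^{-1}$ are holomorphic and bounded for $\Re s\ge s_0$. There is an automorphism $v\mapsto w$ of $L^2(0,T)^m$ such that, for all $a$ and $R$, replacing $V$ by $GV$ in the definition of $S_{a,R}v$ gives $S_{a,R}w$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take $s_0=0$ and first allow $v,w\in L^2(\mathbb R)$, so that $V$ ranges over $L^2(\ii\mathbb R)$. Apply Theorem~\ref{PW} on each ray $\omega=re^{\pm\ii\pi/4}$, where $|ds|=2r\,dr$. It shows that this extended map is bounded and onto.

The part of $v$ in $t>T$ gives an element $V$ of the Hardy space of the right half-plane. It contributes nothing, by Cauchy's theorem. For the part in $t<0$, take $\rho$ real and move the contour to the rays $\arg s=\pm3\pi/4$, where $|V|\le C\|v\|\,|s|^{-1/2}e^{T\Re s}$. The result is entire in $\rho$, with locally uniform bounds, so this part of the map is compact by Lemma~\ref{sep}. Hence the image of $L^2(0,T)^2$ is closed.

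The same contour shows that, for $v$ compactly supported in $t<T$, we have $S_{a,R}v=\int\kappa(T-t)v(t)\,dt$ with $\kappa:(0,\infty)\to\cB_{a,b}(\Omega_R)$ real analytic. A functional vanishing on the image vanishes on $\kappa(t)$ for $t<T$, hence for all $t>0$. The same holds for the term in $w$. The functional thus vanishes on the range of the extended map, and is zero. The statement on even functions follows by symmetrization.

2. Multiplication of Laplace transforms by $G^{\pm1}$ defines mutually inverse causal operators on $e^{s_0t}L^2(0,\infty)^m$. They restrict to inverse automorphisms of $L^2(0,T)^m$. As above, the part in $t>T$ contributes nothing.
\end{proof}

\section{Spectral analysis}\label{spec}

\subsection{The scalar operator}

The characteristic function of $P$ is
\[
E(s)=\prod_{k\ge1}\Big(1+\frac s{\lambda_k}\Big)=\Gamma(\nu+1)\Big(\frac{L\omega}2\Big)^{-\nu}I_\nu(L\omega).
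\]
The functions $E$ and $\tau E$ are independent solutions of
\begin{equation}\label{ode}
su''+(\nu+1)u'=\tfrac14L^2u.
\end{equation}
The derivative $E'$ is a multiple of the same function with $\nu+1$ in place of $\nu$. Hankel's expansions \cite[Chapter VII]{Wa} give $j_{\nu,k}=(k+\frac\nu2-\frac14)\pi+o(1)$ and the following facts, for large $|s|$ and $k$.
\begin{enumerate}
\item[(E1)] Both $|E|$ and $|\omega E'|$ are at most $C|\omega|^{-\beta}e^{L\Re\omega}$. Each is comparable to this quantity when $\omega$ stays at a fixed distance from its zeros. This holds for both on the circles $\Gamma_k=\{s:\ L|\omega|=j_{\nu,k}+\pi/4\}$.
\item[(E2)] $|E'(s)|\asymp k^{-\beta-1}$ when $s+\lambda_k$ stays bounded.
\item[(E3)] In $\Re s\ge0$, we have $E\sim c\,\omega^{-\beta}e^{L\omega}$ with $c\neq0$. There the quotient $\sigma=E/E'$ has a full asymptotic expansion $2\omega/L+\sum_{p\ge0}\sigma_p\omega^{-p}$.
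\end{enumerate}

\subsection{The vectorial operator and its indices}

In the rest of this section we consider \eqref{sys} under \eqref{kalman}.

\begin{lemma}\label{pencil}
There are commuting matrices $f_s$ and $A_s$, holomorphic at $s=\infty$, with $f_\infty=I$ and $A_\infty=A$, such that
\begin{equation}\label{pen}
E(s-A)=f_s\big(E(s)-E'(s)A_s\big).
\end{equation}
For large $s>0$, the pairs $(A_s,B)$ and $(\tau(s-A),B)$ are controllable and have the same Kalman indices, which do not depend on $s$.
\end{lemma}

\begin{proof}
By \eqref{ode}, the function $z\mapsto E(s-z)$ solves
\[
(1-z/s)\,u''=s^{-1}\big((\nu+1)u'+\tfrac14L^2u\big).
\]
Let $f(s,z)$ and $g(s,z)$ be the solutions with Cauchy data $(1,0)$ and $(0,-1)$ at $z=0$. They are holomorphic for $|z|<|s|\le\infty$, and equal $1$ and $-z$ at $s=\infty$. Since $E(s-z)=E(s)f+E'(s)g$, identity \eqref{pen} holds with $f_s=f(s,A)$ and $A_s=-f_s^{-1}g(s,A)$.

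The pair $(A_s,B)$ is controllable for large $s$ by continuity. Its ranks $d_j$ are eventually constant, because all minors are holomorphic at infinity. Finally, $(f,g)$ and $(E(s-z),(\tau E)(s-z))$ are two bases of one space. Their monomials of degree $j-1$ have the same span, so
\[
f_s^{j-1}\sum_{p<j}\Ran A_s^pB=E(s-A)^{j-1}\sum_{p<j}\Ran\tau(s-A)^pB.
\]
Both prefactors are invertible for large $s>0$.
\end{proof}

\begin{proposition}\label{indices}
\begin{enumerate}
\item If the Kalman indices of $(A,B)$ differ from each other by at most one, they are the effective indices. This covers generic pairs, and all pairs with $m=1$ or $m\ge n-1$.
\item Let $A$ be diagonal with distinct entries. For $S\subset\{1,\dots,n\}$, let $B_S$ consist of the rows of $B$ indexed by $S$. Then the ranks defining the effective indices are
\[
d_j=\min_S\big(n-|S|+j\rank B_S\big).
\]
In particular $\ell_1=\max_{S\ne\emptyset}\lceil|S|/\rank B_S\rceil$.
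\end{enumerate}
\end{proposition}

\begin{proof}
1. In this case the ranks for $(A,B)$ have the largest possible values $\min(jm,n)$. They persist for $(A_s,B)$.

2. Let $z_1,\dots,z_n$ be the entries of $A$. We first show that the functions $\tau_r=\tau(s-z_r)$ are algebraically independent over $\C$.

Suppose $\nu\notin\frac12+\mathbb Z$. The differential Galois group of Bessel's equation is then $SL_2(\C)$ \cite{Ko}. So the joint Galois group over $\C(s)$ of the $n$ translates of \eqref{ode} acts on each $\tau_r$ by all M\"obius transformations. The elements fixing every $\tau_{r'}$ with $r'\ne r$ act on $\tau_r$ through a normal subgroup of $PGL_2(\C)$. They include the monodromy around $z_r$, which moves $\tau_r$. Since $PGL_2(\C)$ is simple, this subgroup is everything. A polynomial relation would thus survive an arbitrary M\"obius change of each variable separately, so it is trivial.

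Suppose $\nu\in\frac12+\mathbb Z$. Then $1/\tau$ is a constant plus $e^{2L\omega}$ times a nonzero rational function of $\omega$. No nontrivial integer combination of the $\sqrt{s-z_r}$ is constant, so no nontrivial monomial in the $e^{\pm2L\sqrt{s-z_r}}$ is algebraic. By the Kolchin--Ostrowski theorem \cite{Ko}, these exponentials are algebraically independent over the algebraic functions.

Hence $d_j$ is the rank of $[B|MB|\cdots|M^{j-1}B]$, where $M=\diag(t_1,\dots,t_n)$ has indeterminate entries. The rows in $S$ have rank at most $j\rank B_S$, which gives the upper bound.

By the matroid union theorem \cite{Ox}, the stated minimum is the largest size of a disjoint union $S_0\cup\dots\cup S_{j-1}$ in which each $B_{S_p}$ has independent rows. Choose sets of columns $J_p$ with $\det B_{S_p,J_p}\ne0$. Consider the minor with rows $\bigcup S_p$ and with columns $J_p$ in the block $M^pB$. In its Laplace expansion along the blocks, different ordered partitions of the rows give different monomials in $t$. At least one has a nonzero coefficient, so the minor is nonzero.
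\end{proof}

For $B=[e|Ae]$ with $e$ cyclic, any two rows of $B$ are independent in an eigenbasis. Thus $d_j=\min(2j,n)$, while the ranks for $(A,B)$ are $\min(j+1,n)$. This is the example of the introduction.

\subsection{A normal form}

Let $\mathbb F=\C((1/\omega))$ and $\mathcal O=\C[[1/\omega]]$, and write $\check x(\omega)=x(-\omega)$. A \emph{lattice} is the $\mathcal O$-span of a basis of an $\mathbb F$-vector space. The following lemma is an elementary case of the decompositions known for symmetric spaces over local fields; compare \cite{BO}.

\begin{lemma}\label{lattice}
Every lattice $\mathcal L\subset\mathbb F^d$ has a basis $(\omega^{-p_i}Q_i)$, where the $p_i\ge0$ are integers and the $Q_i$ are polynomial vectors permuted by $x\mapsto\check x$.
\end{lemma}

\begin{proof}
First allow $Q_i\in\mathbb F^d$ and $p_i\in\mathbb Z$. We argue by induction on the rank, for lattices in subspaces stable under $x\mapsto\check x$. Let $k$ be the least integer for which $Jx=\omega^{-k}\check x$ maps $\mathcal L$ into itself. As $J^2=\pm\omega^{-2k}$, we have $k\ge0$. By minimality, $J$ induces a nonzero linear map $J_0$ on $\mathcal L/\omega^{-1}\mathcal L$.

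If $k=0$, lift an eigenbasis of the involution $J_0$ and replace each lift $x$ by $(x\pm\check x)/2$. This gives a basis of even and odd vectors, and the odd ones are $\omega^{-1}$ times even ones.

If $k>0$, then $J_0^2=0$. Take $e$ whose class is not killed by $J_0$. Then $e,Je$ are part of a basis. Let $\phi$ be the coordinate along $Je$, and let $\psi(x)$ be $\phi(Jx)$ with $\omega$ changed to $-\omega$. These forms are $\mathcal O$-linear, with $\phi(Je)=\psi(e)=1$ and $\phi(e)=\psi(Je)=0$. Therefore
\[
\mathcal L=\mathcal Oe\oplus\mathcal O\,\omega^{-k}\check e\oplus(\ker\phi\cap\ker\psi).
\]
The last summand is stable under $J$, and the induction applies.

Finally, truncate all the $Q_i$ at one sufficiently high order, and multiply them by a large even power of $\omega$.
\end{proof}

A matrix with a single subscript $i$ will denote its $i$-th row.

\begin{proposition}\label{normal}
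There exist
\begin{itemize}
\item an $m\times n$ matrix $\mathbf c(s)$, meromorphic at infinity, and numbers $a_i\ge0$,
\item an involution $i\mapsto i'$ of $\{1,\dots,m\}$ with $\ell_{i'}=\ell_i$,
\item an $m\times m$ polynomial matrix $Q$ with $\det Q\not\equiv0$, $Q_i(-\omega)=Q_{i'}(\omega)$, and $Q_{ij}=0$ unless $\ell_i=\ell_j$,
\end{itemize}
such that $\Lambda=\diag\big((E')^{1-\ell_i}\big)\mathbf c$ and $F=\Lambda E(s-A)^{-1}B$ have the following properties.
\begin{enumerate}
\item[(a)] $F^{-1}$ and $E(s-A)^{-1}BF^{-1}$ are holomorphic for large $|s|$.
\item[(b)] On the circles $\Gamma_k$, the $i$-th row of $F$ is $O(|s|^Ce^{-\ell_iL\Re\omega})$, and the $i$-th column of $F^{-1}$ is $O(|s|^Ce^{\ell_iL\Re\omega})$.
\item[(c)] $G=\diag(\omega^{-a_i}e^{\ell_iL\omega})\,Q(\omega)F(s)$ has an invertible limit as $s\to\infty$ in $\Re s\ge0$.
\end{enumerate}
If the effective indices are the Kalman indices of $(A,B)$, one can take $Q=I$, $i'=i$ and $a_i=\ell_i\beta$.
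\end{proposition}

\begin{proof}
\textbf{Step 1: flat outputs.} Let $\mathbb K$ be the field of germs meromorphic at $s=\infty$. Call rows $c_1,\dots,c_m\in\mathbb K^{1\times n}$ \emph{admissible} if
\[
c_iA_s^jB=0\quad(0\le j<\ell_i-1),\qquad \Delta=(c_iA_s^{\ell_i-1}B)_i\ \text{is invertible}.
\]
Luenberger's construction \cite{Lu}, applied over $\mathbb K$, gives such rows. One selects independent columns of $[B|A_sB|\cdots]$ from left to right. They form a basis made of $m$ chains of lengths $\ell_i$, and $c_i$ is the coordinate along the last vector of the $i$-th chain.

For admissible rows, the $n$ rows $c_iA_s^j$ with $j<\ell_i$ are independent: multiply a relation successively by $B,A_sB,\dots$. Suppose $(\sigma-A_s)w=Bu$, and put $\eta_i=c_iw$. Then
\begin{equation}\label{flat}
c_iA_s^jw=\sigma^j\eta_i\quad(j<\ell_i),\qquad \Delta_iu=\sigma^{\ell_i}\eta_i-c_iA_s^{\ell_i}w.
\end{equation}
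Take $\mathbf c_i=c_if_s$. By \eqref{pen},
\begin{equation}\label{rows}
F_i=(E')^{-\ell_i}\mathbf r_i,\qquad \mathbf r_i=c_i(\sigma-A_s)^{-1}B.
\end{equation}
Let $\zeta=Fu$, so that $\eta_i=(E')^{\ell_i}\zeta_i$. By \eqref{flat}, the entries of $u$ are combinations over $\mathbb K$ of the $E^j(E')^{\ell_i-j}\zeta_i$ with $j\le\ell_i$. Those of $E(s-A)^{-1}Bu=f_s^{-1}w/E'$ are combinations of the $E^j(E')^{\ell_i-1-j}\zeta_i$ with $j<\ell_i$. This proves (a) and, with (E1), the bound on $F^{-1}$. The bound on $F$ follows from \eqref{rows}, since $|\sigma|\asymp|\omega|$ on $\Gamma_k$. Thus (a) and (b) hold for all admissible rows.

\smallskip\noindent\textbf{Step 2: equal indices.} In this case each matrix $[B|\cdots|A_s^{j-1}B]$ has constant rank near $s=\infty$, that point included. Its left kernel is a holomorphic bundle. Admissible rows for $(A,B)$ therefore extend to admissible rows holomorphic at infinity, with $\Delta(\infty)$ invertible. The Neumann series in \eqref{rows} gives $F_i=E^{-\ell_i}(\Delta_i+O(1/\omega))$ in $\Re s\ge0$. Now (c) follows from (E3).

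\smallskip\noindent\textbf{Step 3: the general case.} If $\ell_i>\ell_j$, we may add $\chi_0c_i+\chi_1c_iA_s$ to $c_j$, with $\chi_0,\chi_1\in\mathbb K$. The rows remain admissible, because $\Delta_j$ changes by a multiple of $\Delta_i$. Since $c_iB=0$, the row $\mathbf r_j$ changes by $(\chi_0+\chi_1\sigma)\mathbf r_i$.

Identify $\sigma$ and the $\mathbf r_i$ with their asymptotic expansions in $\Re s\ge0$. By \eqref{flat}, the $\mathbf r_i$ form a basis of $\mathbb F^m$. The space $\mathbb K+\mathbb K\sigma$ contains elements with any prescribed leading term, so it is dense in $\mathbb F$ for the $1/\omega$-adic topology.

Let $\mathcal V_\ell$ be the span of the $\mathbf r_i$ with $\ell_i\ge\ell$. The image of $\mathcal O^m\cap\mathcal V_\ell$ in $\mathcal V_\ell/\mathcal V_{\ell+1}$ is a lattice. Apply Lemma~\ref{lattice} to it, in the coordinates given by the $\mathbf r_j$ with $\ell_j=\ell$. This defines the corresponding block of $Q$, the integers $p_i$ and the involution. Lifting all these bases gives a basis of $\mathcal O^m$. Since the blocks of $Q$ are invertible over $\mathbb F$, it has the form
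\[
\omega^{-p_i}\sum_jQ_{ij}\Big(\mathbf r_j+\sum_{k:\,\ell_k>\ell_j}x_{jk}\mathbf r_k\Big),\qquad x_{jk}\in\mathbb F.
\]
It remains a basis when the $x_{jk}$ are replaced by close elements of $\mathbb K+\mathbb K\sigma$. After the corresponding change of the $c_j$, the matrix $\diag(\omega^{-p_i})Q\mathbf r$ has an expansion in $GL_m(\mathcal O)$, hence an invertible limit. By \eqref{rows} and (E3), property (c) holds with $a_i=p_i+\ell_i(\beta+1)$.
\end{proof}

\section{Parametrization of the reachable states}\label{param}

We return to the general system \eqref{gen}, with no rank assumption. As $\bP^{-1}$ is of trace class, we can define
\[
Y(s)=\big(I+\bP^{-1}(s-A)\big)^{-1}\bp,\qquad D(s)=\det\big(I+\bP^{-1}(s-A)\big).
\]
The determinant and the adjugate $\det(I+K)(I+K)^{-1}$ are entire functions of the trace class operator $K$ \cite{Si}. So $D=\sum D_ps^p$ and $N=DY=\sum N_ps^p$ are entire.

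\begin{theorem}\label{fold}
Let $R=\sum_iL_i$ and $a=\sum_i\beta_i$, and let $\cB_a^{\rm ev}(\Omega_R)$ be the even part of $\cB_a(\Omega_R)$. The map
\[
\mathcal Fh=\sum_{p\ge0}N_p\,h^{(2p)}(0),
\]
defined on even polynomials, extends to a bounded operator from $\cB_a^{\rm ev}(\Omega_R)^m$ to $X$. For every $T>0$, its range is the reachable space of \eqref{gen}. If $m=1$ and the system is approximately controllable, then $\mathcal F$ is injective.
\end{theorem}

\begin{proof}
\textbf{Step 1: the determinant.} Each unit interval contains boundedly many numbers $\sqrt\lambda$, where $\lambda$ runs over the eigenvalues of $\bP$. Choose $r_j\in[j,j+1]$ at distance at least $c>0$ from all of them. On the circles $|\omega|=r_j$, the operator $(s+\bP)^{-1}$ is uniformly bounded from $X$ to $H$, and its trace norm on $H$ is $O(j^{-1}\log j)$. The trace norm also tends to zero as $s\to\infty$ in $\Re s\ge0$. In both regimes,
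\[
D(s)=\det\big(I-(s+\bP)^{-1}A\big)\prod_iE_i(s)=(1+o(1))\prod_iE_i(s).
\]
By (E1) and the maximum principle, $|D|+\|N\|\le Ce^{C|\omega|}$. Hence $|D_p|+\|N_p\|\le C^{p+1}/(2p)!$. By (E3) and Lemma~\ref{onto} with $G=\omega^{-a}e^{R\omega}D^{-1}I$, the operator
\[
\Psi v(\rho)=\frac1{2\pi\ii}\int_{\Re s=s_0}\cosh(\rho\omega)\frac{V(s)}{D(s)}\,ds\qquad(s_0\text{ large})
\]
is bounded from $L^2(0,T)^m$ onto $\cB_a^{\rm ev}(\Omega_R)^m$.

\smallskip\noindent\textbf{Step 2: $\ker\Psi\subset\ker\mathcal I_T$.} We use partial products, as in the classical theory of exponential sums \cite{Sch}. The zeros $s_k$ of $D$ are eigenvalues of $A-\bP$, so they lie within $\|A\|$ of the negative axis. Let $D^{[K]}$ be the partial Hadamard products of $D$. For large $K$ and $\Re s=s_0$,
\[
|D^{[K]}/D|\le\prod_{k>K}|s_k|/|\Re s_k|\le C,
\]
and $D^{[K]}/D\to1$ pointwise.

If $\Psi v=0$, the integral of $V/D$ against every polynomial vanishes on $\Re s=s_0$. Let $s_*$ be a zero of $D$ of order at least $j\ge1$. Use the polynomials $D^{[K]}(s)(s-s_*)^{-j}$ and let $K\to\infty$. Dominated convergence and Cauchy's formula give $V^{(j-1)}(s_*)=0$. Thus $V/D$ is entire, and so is $YV$.

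Extend $v$ by zero and take Laplace transforms:
\begin{equation}\label{lap}
Y(s)V(s)=\int_0^Te^{s(T-t)}y(t)\,dt+(s+\bP-A)^{-1}y(T).
\end{equation}
The last term is therefore entire. It is bounded on the circles of Step 1 and tends to zero as $s\to+\infty$. By Liouville's theorem it vanishes, so $y(T)=0$. It follows that $\mathcal I_T=\widetilde{\mathcal F}\Psi$, with $\widetilde{\mathcal F}$ bounded and of range $\cR_T$.

\smallskip\noindent\textbf{Step 3: $\widetilde{\mathcal F}=\mathcal F$.} Given an even polynomial $h$, choose a Gevrey function $z$ of order $3/2$, compactly supported in $(0,\infty)$, with $z^{(p)}(T)=h^{(2p)}(0)$ for all $p$. A polynomial times a cutoff will do. The series $v=\sum D_pz^{(p)}$ and $y=\sum N_pz^{(p)}$ converge with all their time derivatives. They solve \eqref{gen}, since $(I+\bP^{-1}(s-A))N=D\bp$.

The Laplace transform of $v$ is $D$ times that of $z$, and the part of $v$ in $t>T$ does not contribute to $\Psi v$. Hence $(\Psi v)^{(2p)}(0)=z^{(p)}(T)$. So $\Psi v=h$ and $\widetilde{\mathcal F}h=y(T)=\mathcal Fh$. Even polynomials are dense by Lemma~\ref{sep}.

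\smallskip\noindent\textbf{Step 4: injectivity.} Let $m=1$, $D(s_*)=0$ and $K=\bP^{-1}(s_*-A)$. If $0\ne\psi\in\ker(I+K^*)$ and $\varphi=\bP^{-1}\psi$, then
\[
\frac d{dt}\langle y,\varphi\rangle=s_*\langle y,\varphi\rangle+\langle\bp,\psi\rangle v.
\]
Approximate controllability forces $\langle\bp,\psi\rangle\ne0$ for every such $\psi$. So $\Ran(I+K)$ has codimension one and does not contain $\bp$. As for matrices, to which a Riesz projection reduces the question, this range is the kernel of the adjugate. Hence $N(s_*)\ne0$.

Now let $\mathcal I_Tv=0$. By \eqref{lap}, $NV/D$ is entire, hence so is $V/D$. Consider the smooth function
\[
z(t)=\frac1{2\pi\ii}\int_{\Re s=s_0}e^{s(t-T)}\frac{V(s)}{D(s)}\,ds.
\]
For $t>T$, close the contour to the left along the circles of Step 1. By (E1), the integrand is $O(e^{-c|\omega|})$ there, so $z(t)=0$. Thus $(\Psi v)^{(2p)}(0)=z^{(p)}(T)=0$ for all $p$, and $\Psi v=0$.
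\end{proof}

In particular $\cR_T$ does not depend on $T$, and we write $\cR$. By continuity, $\mathcal F$ maps $\cosh(\rho\omega)e$ to $N(s)e$ for $e\in\C^m$. Let $\Gamma$ be a circle avoiding the zeros of $D$, and let $u:\Gamma\to\C^m$ be continuous. Integrating with $e=u(s)/D(s)$ gives
\begin{equation}\label{contour}
\oint_\Gamma Y(s)u(s)\,ds\in\cR.
\end{equation}

\begin{example}\label{cascade}
Consider $\partial_ty_1=\partial_x^2y_1$ and $\partial_ty_2=\partial_x^2y_2+y_1$, with $y_1(t,1)=v(t)$ and the other Dirichlet data zero. Then $R=a=2$, $D=\omega^{-2}\sinh^2\omega$, and $Y=(\phi,-\partial_s\phi)$ with $\phi=\sinh(\omega x)/\sinh\omega$. Write $h=4g'''$ with $g$ odd. Then $\mathcal Fh$ is given by
\[
y_1=2g'(1+x)-2g'(1-x),\qquad y_2=(1-x)g(1+x)-(1+x)g(1-x).
\]
This is checked directly for $h=\cosh(\rho\omega)$, and extends by density. So the reachable states are exactly these pairs, with $g$ odd and $g'''\in\cB_2(\Omega_2)$.
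\end{example}

\section{Characterization of the reachable states}\label{char}

We now consider \eqref{sys} under \eqref{kalman}, with the objects of Proposition~\ref{normal}. Let $\gamma_k$ be the circle $|s+\lambda_k|=\|A\|+1$. Fix $k_0$ so large that:
\begin{itemize}
\item for $k\le k_0$, the circle $\gamma_k$ lies inside $\Gamma_{k_0}$;
\item for $k>k_0$, it lies between $\Gamma_{k-1}$ and $\Gamma_k$, at distance at least one from both, and $E'$ has no zero on or inside it;
\item $\mathbf c$ and the matrices in Proposition~\ref{normal}(a) are holomorphic on and outside $\Gamma_{k_0}$;
\item the squares of the roots of $\det Q$ lie inside $\Gamma_{k_0}$.
\end{itemize}
Let $X_0$ be the space of states for which there are finitely many $e_p\in\C^m$ with
\begin{equation}\label{low}
\xi_k=\sum_p(A-\lambda_k)^pBe_p\qquad\text{for all }k\le k_0.
\end{equation}
It has finite codimension. By the Hautus test, $X_0=X$ if the matrices $A-\lambda_k$ have pairwise disjoint spectra. For $n=2$ this is the condition of \cite{AHSS}.

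\begin{lemma}\label{finite}
$X_0$ is the closure of $\cR$. Every element of $X_0$ with finitely many nonzero coordinates is reachable.
\end{lemma}

\begin{proof}
The inclusion $\cR\subset X_0$ follows from \eqref{modes}. For $k>k_0$, the pair $(A-\lambda_k,B)$ is controllable and its spectrum is disjoint from those of the other blocks. So for $y\in X_0$ and $K\ge k_0$, one can satisfy \eqref{low} for all $k\le K$. The coordinates of $Y(s)$ are $(s+\lambda_k-A)^{-1}B$. Apply \eqref{contour} on $\Gamma_K$ with $u=\frac1{2\pi\ii}\sum s^pe_p$. It shows that the truncation of $y$ to $k\le K$ is reachable.
\end{proof}

Put $\theta(\omega)=Q(\omega)\mathbf c(\omega^2)$. To a state $y\in X$ we associate the series
\begin{equation}\label{unfold}
h_i[y](\rho)=\sum_{k>k_0}\frac1{2\pi\ii}\oint_{\gamma_k}\big(e^{\rho\omega}\theta_i(\omega)+e^{-\rho\omega}\theta_i(-\omega)\big)\frac{(s+\lambda_k-A)^{-1}\xi_k}{E'(s)^{\ell_i-1}E'(-\lambda_k)}\,ds.
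\end{equation}
The integrand is even in $\omega$, so each term is a finite sum of residues. On $\gamma_k$ we have $\omega=\pm\ii\sqrt{\lambda_k}+O(1/k)$, and the other factors grow at most polynomially by (E2). The series thus converges in $\mathcal D'(\mathbb R)$, continuously with respect to $y$. Moreover $h_{i'}[y](\rho)=h_i[y](-\rho)$.

We can now state the main result.

\begin{theorem}\label{main}
Let $0\le\alpha<2$, $\mu\le\mu(\alpha)$ and $T>0$, and assume \eqref{kalman}. A state $y\in X$ is reachable for \eqref{sys} at time $T$ if and only if $y\in X_0$ and, for $1\le i\le m$, the distribution $h_i[y]$ coincides on $(-\ell_iL,\ell_iL)$ with an element of $\cB_{a_i,a_{i'}}(\Omega_{\ell_iL})$.

The map $y\mapsto h[y]$ from $\cR$ to
\[
\mathbf B=\Big\{h\in\prod_i\cB_{a_i,a_{i'}}(\Omega_{\ell_iL}):\ h_{i'}(\rho)=h_i(-\rho)\Big\}
\]
has finite dimensional kernel and cokernel. If the effective indices are the Kalman indices of $(A,B)$, the last choice in Proposition~\ref{normal} gives
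\[
\mathbf B=\prod_{i=1}^m\cB^{\rm ev}_{\ell_i(\nu+1/2)}(\Omega_{\ell_iL}).
\]
\end{theorem}

\begin{proof}
Set
\[
Z_k(s)=\frac{(s+\lambda_k-A)^{-1}\xi_k}{E'(-\lambda_k)},\qquad
\mathcal E(\rho,s)=e^{\rho\omega}Q(\omega)+e^{-\rho\omega}Q(-\omega).
\]
Since $Q$ is block diagonal, $h[y]=\sum_{k>k_0}\frac1{2\pi\ii}\oint_{\gamma_k}\mathcal E\Lambda Z_k\,ds$. Write $\equiv$ for equality modulo functions holomorphic on and inside $\gamma_k$. The zeros of $E$ are simple, so
\begin{equation}\label{polar}
E(s-A)^{-1}\equiv\frac{(s+\lambda_k-A)^{-1}}{E'(-\lambda_k)}.
\end{equation}

\noindent\textbf{Necessary condition.} For large $s_0$, define
\[
\mathcal Uv(\rho)=\frac1{2\pi\ii}\int_{\Re s=s_0}\mathcal E(\rho,s)F(s)V(s)\,ds.
\]
By Proposition~\ref{normal}(c) and Lemma~\ref{onto}, there is an automorphism $v\mapsto w$ of $L^2(0,T)^m$ such that
\[
(\mathcal Uv)_i(\rho)=S_{a_i,\ell_iL}w_i(\rho)+S_{a_{i'},\ell_iL}w_{i'}(-\rho).
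\]
By the same lemma, $\mathcal U$ is bounded from $L^2(0,T)^m$ onto $\mathbf B$.

Let $y=\mathcal I_Tv$, so that $\xi_k=\int_0^Te^{(A-\lambda_k)(T-t)}Bv\,dt$. Then \eqref{polar} gives $E(s-A)^{-1}BV\equiv Z_k$, and so $FV\equiv\Lambda Z_k$. For $\phi\in C_c^\infty(-\ell_iL,\ell_iL)$, we have $\int\phi\,\mathcal E_i\,d\rho=O(|s|^{-M}e^{\ell_iL\Re\omega})$ for every $M$. By Proposition~\ref{normal}(b), we may therefore close the contour to the left along the circles $\Gamma_k$. This yields, for each component on its interval,
\begin{equation}\label{key}
\mathcal Uv=h[\mathcal I_Tv]+\frac1{2\pi\ii}\oint_{\Gamma_{k_0}}\mathcal EFV\,ds.
\end{equation}
The last term is entire in $\rho$. By Lemma~\ref{sep}, it defines a compact operator into $\mathbf B$. Hence $h$ maps $\cR$ onto a subspace of $\mathbf B$ of finite codimension.

\smallskip\noindent\textbf{Sufficient condition.} Let $y\in X_0$ with $h[y]\in\mathbf B$. Choose $v$ with $\mathcal Uv=h[y]$, and replace $y$ by $y-\mathcal I_Tv$. By \eqref{key}, we may now assume
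\begin{equation}\label{null}
h[y]=\frac1{2\pi\ii}\oint_{\Gamma_{k_0}}\mathcal EFV\,ds.
\end{equation}
We show in three steps that such a state is reachable.

\smallskip\noindent\emph{Step 1: a measure annihilating the hyperbolic cosines.} Let $\mathfrak m$ be the $\C^m$-valued measure equal to $\Lambda Z_k\,ds/(2\pi\ii)$ on $\gamma_k$ for $k>k_0$, and to $-FV\,ds/(2\pi\ii)$ on $\Gamma_{k_0}$. Choose an integer $M\ge1$ with $\int|s|^{1-M}d|\mathfrak m|<\infty$. Since $\Re\omega$ is bounded on the support,
\[
g(\rho)=\int\cosh(\rho\omega)\,s^{-M}d\mathfrak m(s)
\]
is of class $C^2$ on $\mathbb R$.

As $\mathcal E=2Q(\partial_\rho)\cosh(\rho\omega)$, identity \eqref{null} says that $\partial_\rho^{2M}Q(\partial_\rho)g=0$, each block on its own interval. Multiplying by the adjugate of the block, we see that $g_i$ is an even exponential polynomial on $[-\ell_iL,\ell_iL]$. Its exponents are zero or roots of $\det Q$. It can thus be written as $\oint_{\Gamma_{k_0}}\cosh(\rho\omega)r_i(s)\,ds$ with $r_i$ rational.

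Subtract $r\,ds$ from $s^{-M}\mathfrak m$ on $\Gamma_{k_0}$. We obtain a measure $\mathfrak n$, equal to $s^{-M}\mathfrak m$ on the $\gamma_k$, such that
\begin{equation}\label{ann}
\int\cosh(\rho\sqrt z)\,d\mathfrak n_i(z)=0,\qquad -\ell_iL\le\rho\le\ell_iL.
\end{equation}

\noindent\emph{Step 2: decay of its Cauchy transform.} For $s$ outside $\Gamma_{k_0}$ and all the $\gamma_k$, put
\[
W_i(\rho)=\int\frac{\cosh(\rho\sqrt z)}{s-z}\,d\mathfrak n_i(z),\qquad \zeta_i(s)=s^MW_i(0).
\]
The function $W_i$ is even, and $W_i''=sW_i$ on $[-\ell_iL,\ell_iL]$ by \eqref{ann}. Hence $W_i(\rho)=W_i(0)\cosh(\rho\omega)$ there, and
\[
W_i(0)\,e^{\ell_iL\omega}=W_i(\ell_iL)+\omega^{-1}W_i'(\ell_iL).
\]
The right side is uniformly bounded on the circles $\Gamma_k$ with $k>k_0$. On these circles, therefore,
\begin{equation}\label{decay}
|\zeta_i(s)|\le C|s|^Me^{-\ell_iL\Re\omega}.
\end{equation}
The contribution of $\gamma_k$ to $W(0)$ is the principal part of $s^{-M}\Lambda Z_k$ inside that circle. So $\zeta$ extends meromorphically to the exterior of $\Gamma_{k_0}$, with $\zeta\equiv\Lambda Z_k$.

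\smallskip\noindent\emph{Step 3: recovery of the state.} Put $u=F^{-1}\zeta$ and fix $k>k_0$. By \eqref{kalman}, we can write $\xi_k=\sum_p(A-\lambda_k)^pBe_p$. The polynomial $V_k=\sum s^pe_p$ satisfies $E(s-A)^{-1}BV_k\equiv Z_k$. Hence $\zeta-FV_k\equiv0$. Since $u=V_k+F^{-1}(\zeta-FV_k)$, Proposition~\ref{normal}(a) gives
\[
u\equiv0,\qquad E(s-A)^{-1}Bu\equiv Z_k.
\]
Integrating over $\gamma_k$ and using \eqref{polar}, we find
\begin{equation}\label{xi}
\xi_k=\frac1{2\pi\ii}\oint_{\gamma_k}(s+\lambda_k-A)^{-1}Bu(s)\,ds.
\end{equation}

Thus $u$ is holomorphic outside $\Gamma_{k_0}$. By \eqref{decay} and Proposition~\ref{normal}(b), it grows at most polynomially on the $\Gamma_k$. It is therefore meromorphic at infinity. If $u$ is nonzero with leading term $u_ds^d$, then \eqref{xi} gives $\xi_k=(-\lambda_k)^d(Bu_d+o(1))$. Since $B$ is injective and $\xi_k\to0$, we have $d\le-1$. In all cases $u=O(1/s)$ and $\xi_k=O(1/\lambda_k)$.

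The integrand in \eqref{xi} is now $O(s^{-2})$. For $k>K=k_0+1$, its integrals over $\gamma_k$ and $\Gamma_K$ add up to zero. Consequently
\[
y+\frac1{2\pi\ii}\oint_{\Gamma_K}Y(s)u(s)\,ds
\]
has finitely many nonzero coordinates. The integral is reachable by \eqref{contour}. The sum thus belongs to $X_0$, and is reachable by Lemma~\ref{finite}. Hence $y\in\cR$.

\smallskip\noindent\textbf{The kernel.} The states whose series vanish on their intervals form a closed subspace of $X$. Steps 1--3 with $V=0$ show that they satisfy $\sup_k\lambda_k|\xi_k|<\infty$. By the closed graph theorem, the unit ball of this subspace is compact. It is therefore finite dimensional.
\end{proof}

For the system of \cite{AHSS}, the criterion takes the following form.

\begin{corollary}
Let $n=2$ and $m=1$, assume \eqref{kalman}, and let $c\ne0$ be a row with $cB=0$. A state $y\in X_0$ is reachable if and only if
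\[
\sum_{k>k_0}\frac{c\,(I-A/\lambda_k)^{\nu+1}\cos\big(\rho\sqrt{\lambda_k-A}\big)\,\xi_k}{E'(-\lambda_k)^2}
\]
coincides on $(-2L,2L)$ with an element of $\cB_{2\nu+1}(\Omega_{2L})$.
\end{corollary}

\begin{proof}
The row $c$ is admissible and $cAB\neq0$, so we can take $\theta=cf_s$. The Wronskian of two solutions of \eqref{ode} is a multiple of $s^{-\nu-1}$. Apply this to $E$ and to $z\mapsto f(s,s-z)$, at the points $z=s$ and $z=-\lambda_k$. We obtain
\[
f(s,s+\lambda_k)E'(-\lambda_k)=(-s/\lambda_k)^{\nu+1}E'(s).
\]
By the holomorphic functional calculus, \eqref{unfold} is twice the stated series.
\end{proof}

Finally, we determine the sharp rate in the sufficient condition of Fattorini and Russell \cite{FR}. This also shows that $\ell_1$ is an invariant of the system, independent of our constructions.

\begin{corollary}\label{threshold}
Under the assumptions of Theorem~\ref{main}, for $\delta>0$, let $X_\delta$ be the space of $y\in X_0$ with $\sup_ke^{\delta\sqrt{\lambda_k}}|\xi_k|<\infty$. Then $X_\delta\subset\cR$ if $\delta>\ell_1L$, and $X_\delta\not\subset\cR$ if $\delta<\ell_1L$.
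\end{corollary}

\begin{proof}
For $y\in X_\delta$, the series \eqref{unfold} converge locally uniformly in $|\Im\rho|<\delta$. If $\delta>\ell_1L$, this strip contains all the closed squares, and Lemma~\ref{sep} and Theorem~\ref{main} apply.

Suppose now that $\delta<\delta'<\ell_1L$ and $X_\delta\subset\cR$. By the closed graph theorem, $y\mapsto h_1[y](\ii\delta')$ is bounded on $X_\delta$. The row $\theta_1$ is nonzero. So there is a generalized eigenvector $e$ of $A$, with eigenvalue $z$, such that $\theta_1e$ is nonzero and $\theta_1(A-z)^pe$ vanishes identically for $p\ge1$.

For large $k$, take the state with $\xi_k=e$ and all other coordinates zero. Its norm in $X_\delta$ is $|e|e^{\delta\sqrt{\lambda_k}}$. The series $h_1[y]$ reduces to the residue at a simple pole $s=z-\lambda_k$. As $\theta_1e$ is meromorphic at infinity, (E2) gives $|h_1[y](\ii\delta')|\ge k^{-C}e^{\delta'\sqrt{\lambda_k}}$. This contradicts the boundedness.
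\end{proof}

\end{document}
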